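# A Doubly Stochastic Method with Block Complexity Governed by Effective Resistance

Claude

*Autonomous unpublished manuscript*

## Abstract

A doubly stochastic method works on one batch of samples and one block of features at a time. How often must each such pair be visited? Row and column sampling methods charge a pair according to the norm of its whole row or column. We show that a smaller, nonlocal quantity suffices. Regard batches and feature blocks as the nodes of an electrical network whose conductances are the squared norms of the normalized data blocks. For smooth convex losses and block-separable strongly convex regularizers, our method multiplies by block $(i,j)$ only $N^{o(1)}(1+R_{ij}^{-1/2})\log(1/\epsilon)$ times in expectation. Here $R_{ij}$ is the effective resistance and $N=\sum_{ij}(1+R_{ij}^{-1/2})$. The bound holds for all blocks simultaneously and does not depend on their dimensions. It can be polynomially smaller than the bounds given by row norms, column norms, or even minimum cuts. Up to the subpolynomial factor, no bound that is stable under spectral approximation of the network is smaller. Combined with safe screening, the method identifies the model explicitly at a linear rate.

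## 1 Introduction

Many sparse learning models, including the elastic net and its group and logistic versions, have the form

$$\min_x\ \frac1n\sum_{s=1}^n \ell_s(a_s^\top x)+\lambda_0\sum_{j=1}^q\Omega_j(x_j)+\frac\mu2\|x\|^2,\tag{1}$$

where the losses $\ell_s$ are smooth and convex and $\Omega_j$ is a norm on the $j$-th feature block. Dividing the samples into fixed batches divides the normalized data matrix into blocks $A_{ij}$. Suppose that $\|A_{ij}\|\le w_{ij}$, and put $r_i^2=\sum_jw_{ij}^2$ and $c_j^2=\sum_iw_{ij}^2$.

The doubly stochastic method of Zhao et al. [2] draws a mini-batch and a feature block at each step. Bao, Gu and Huang [1] add safe screening, so that their ADSGD method stops drawing features that are certified to be inactive. All surviving pairs are still drawn equally often. We ask how often a given pair needs to be drawn, and how this depends on the other features that survive.

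Primal-dual methods with importance sampling [3, 4] visit each row at a rate set by its norm, or each column at a rate set by its norm. PURE-CD [5] exploits sparsity with a number of passes set by the largest row norm. DSCOVR [6] accesses individual blocks, and its guarantees use global norms of the data. Carmon et al. [7] sample scalar entries and obtain bounds in terms of the $\ell_1$ norms of rows and columns. These guarantees do not use the way in which different rows and columns are connected.

We show that pair $(i,j)$ can be visited rarely whenever batch $i$ and feature block $j$ are electrically far apart. This can happen even when both have large norm and no small cut separates them.

**Table 1.** Products with block $(i,j)$ per halving of the error, given the bounds $w$. Logarithmic factors are omitted.

| Method | Products |
|---|---|
| ADSGD [1] | $1+\max_k r_k^2$ |
| Accelerated DSCOVR, uniform sampling [6] | $1+\sqrt q\,\max_e w_e$ |
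| PURE-CD [5] | $1+\max_k r_k$ |
| Row importance sampling [3, 4] | $1+r_i$ |
| Column importance sampling [3, 4] | $1+c_j$ |
| This paper | $N^{o(1)}(1+R_{ij}^{-1/2})$, with $R_{ij}^{-1/2}\le\min(r_i,c_j)$ |

Effective resistance is familiar from graph sparsification [8], where an edge is kept with probability proportional to $w_e^2R_e$ in order to approximate a Laplacian. Our problem is nonlinear, its blocks are arbitrary matrices, and the Laplacian of the network does not occur in its objective.

**Contributions.**

- We give a recursive doubly stochastic method with the guarantee in Table 1, for every sparsity pattern and all block norms (Theorems 1 and 3).
- We prove a linear rate of explicit model identification. The cost of each iteration is governed by the resistances of the surviving network, which screening can only increase (Theorems 2 and 3).
- We show that the bound is optimal, up to $N^{o(1)}$, among spectrally stable bounds. We also give a family on which its total is optimal while row, column, entrywise and minimum-cut bounds all lose a polynomial factor (Section 5).

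## 2 Preliminary

### 2.1 Notations and Background

Norms are Euclidean or operator norms, and $\|z\|_{L^2}=(\mathbb E\|z\|^2)^{1/2}$. If the losses in (1) are $\gamma$-smooth, divide the objective by $\mu$ and let $A$ be the data matrix multiplied by $\sqrt{\gamma/(n\mu)}$. The problem becomes

$$\min_x\ \sum_{i=1}^p f_i\Big(\sum_jA_{ij}x_j\Big)+\sum_{j=1}^qg_j(x_j),\tag{2}$$

with 1-smooth $f_i$, $g_j=\frac12\|\cdot\|^2+\lambda\Omega_j$ and $\lambda=\lambda_0/\mu$.

Put $z=(x,y)$, $G(z)=\sum_jg_j(x_j)+\sum_if_i^*(y_i)$ and $Sz=(A^\top y,-Ax)$. The primal-dual solution $z^*$ is the unique solution of

$$0\in\partial G(z)+Sz.\tag{3}$$

Since $G$ is 1-strongly convex and $S$ is skew-symmetric,

$$v\in\partial G(z)+Sz\quad\Longrightarrow\quad\|z-z^*\|\le\|v\|.\tag{4}$$

### 2.2 Definitions and Assumptions

**Assumption 1.** Each $f_i$ is convex and 1-smooth. Each $g_j$ is proper, closed and 1-strongly convex. We can minimize any $g_j$ or $f_i^*$ plus a linear term and a nonnegative multiple of $\|\cdot\|^2$. We call this a proximal step.

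**Assumption 2.** We know a set $E$ of pairs and weights $w_{ij}>0$ such that $\|A_{ij}\|\le w_{ij}$ on $E$ and $A_{ij}=0$ elsewhere. The data are accessed through *products* $A_{ij}u$ and $A_{ij}^\top v$.

**Definition 1 (System).** A system consists of a finite weighted graph $(V,E,w)$, a proper closed 1-strongly convex function $G_a$ on a Euclidean space at each node, and a skew-symmetric block matrix $S$. We require $\|S_{ab}\|\le w_{ab}$ on edges and $S_{ab}=0$ otherwise. Its solution is defined by (3) with $G=\sum_aG_a$. A randomized procedure *halves* the system if, from any starting point $z^0$, it returns $z$ with $\|z-z^*\|_{L^2}\le\frac12\|z^0-z^*\|$.

**Definition 2 (Effective resistance).** For $\phi:V\to\mathbb R$ and an edge $e=ab$, define

$$\mathcal E(\phi)=\sum_{uv\in E}w_{uv}^2(\phi(u)-\phi(v))^2,\qquad \frac1{R_e}=\min\{\mathcal E(\phi):\phi(a)=1,\ \phi(b)=0\}.$$

We call $\mathcal E(\phi)$ the energy of $\phi$. A minimizer can be taken with values in $[0,1]$, and we call it a *potential* of $e$.

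Testing indicator functions gives

$$w_{ij}^2\le R_{ij}^{-1}\le\operatorname{mincut}(i,j)\le\min(r_i^2,c_j^2),\tag{5}$$

where cuts have capacities $w_e^2$.

## 3 Proposed Method

The method alternates between reducing all weights and removing edges of large resistance. Fix a sufficiently large absolute constant $N_0$. From the original system, set

$$N=\max\Big\{N_0,\sum_{e\in E}(1+R_e^{-1/2})\Big\},\qquad K=\big\lceil e^{(\ln N)^{3/4}}\big\rceil,$$

$$L=\lceil2(\ln N)^{1/4}\rceil,\qquad\Lambda=\lceil\ln^2N\rceil,\qquad\rho=\frac1{3K}.$$

All inequalities between these parameters below hold once $N_0$ is large. In particular, $H=2\Lambda(4\Lambda+12)^L$ satisfies $L\ln H=O(\sqrt{\ln N}\ln\ln N)$, so

$$K^L\ge N^2,\qquad H^L\le K.\tag{6}$$

**Scaling.** Given a point $z$, replace $S$ by $S/K$ and $G$ by $K^{-1}(G+\frac{K-1}2\|\cdot-z\|^2)$. This is a proximal point subproblem [10], and it is a system with weights $w/K$.

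**Splitting.** A *family* is a collection of functions $\psi_1,\dots,\psi_M:V\to[0,1]$ with disjoint supports. Given a family, put

$$\alpha_a=\frac\pi2\sum_m\psi_m(a),\qquad v_a=(v_{a,0},v_{a,1})=(\cos\alpha_a,\sin\alpha_a).$$

Replace node $a$ by those copies $(a,s)$, $s\in\{0,1\}$, for which $v_{a,s}>0$. For an edge $ab$, let $M_{ab}$ be the planar rotation by $\alpha_a-\alpha_b$ if $\psi_m(a),\psi_m(b)\in(0,1)$ for some $m$. Otherwise let $M_{ab}=v_av_b^\top$. The split system has

$$G'_{(a,s)}(u)=v_{a,s}^2G_a(u/v_{a,s}),\qquad S'_{(a,s),(b,t)}=M_{ab}(s,t)S_{ab},$$

and weights $|M_{ab}(s,t)|w_{ab}$. Edges of weight zero are omitted. Its nodes are partitioned into the parts $C_m=\{(a,1):\psi_m(a)>0\}$ for $m\ge1$ and the remainder $C_0$.

**Variance-reduced sampling of parts.** Consider a system with parts $C_0,\dots,C_M$. First move the starting point $z^0$ to the origin by replacing $G(z)$ with $G(z^0+z)+\langle Sz^0,z\rangle$. This takes one multiplication by $S$ and plays the role of the snapshot in SVRG [11].

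Write $S=S^{\rm in}+B$, where $B$ contains the edges between different parts. Let $\omega_0=1$. For $m\ge1$, independently let $\omega_m=1/\rho$ with probability $\rho$, and $\omega_m=0$ otherwise. Let $D$ multiply part $m$ by $\omega_m$. We form two systems.

- The *sampled system* lives on the parts with $\omega_m>0$. Its node functions are $\omega_mG_a(\cdot/\sqrt{\omega_m})$ for $a\in C_m$, and its matrix is $S^{\rm in}+D^{1/2}BD^{1/2}$. An edge between different parts $k,m$ has its weight multiplied by $\sqrt{\omega_k\omega_m}$.
- Given a point $u$ of the sampled system, the *decoupled system* lives on all nodes. It has function $G(z)+\langle BD^{1/2}u,z\rangle$, matrix $S^{\rm in}$, and no edges between parts.

A function on nodes is passed to later systems by giving every copy the value of its original.

> **Algorithm 1.** Each call receives a system and a starting point. It first solves and removes isolated nodes, and returns if none remain.
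>
> **Stage$(l)$, $1\le l\le L$.** Repeat $2K$ times: form the scaled system at the current point, and update that point by $\Lambda$ successive calls of Round$(l,1)$ on it.
>
> **Round$(l,s)$, $1\le s\le L$.**
> 1. If $s=1$, draw families $\Psi_1,\dots,\Psi_L$ by Lemma 3 and pass them to the later rounds.
> 2. Discard the members of $\Psi_s$ whose energy in the current graph exceeds $K^{-3}$.
> 3. Split with the remaining family, map the starting point by $Jz=(v_{a,s'}z_a)_{a,s'}$, move it to the origin, and draw $D$.
> 4. From $0$, make $\Lambda$ successive calls of Round$(l,s+1)$ on the sampled system. Call the result $\tilde u$.
> 5. From $0$, make three successive calls of Round$(l,s+1)$ on the decoupled system for $\tilde u$.
> 6. Undo the translation, apply $J^\top$, and return.
>
> **Round$(l,L+1)$** means Stage$(l+1)$.
>
> **Stage$(L+1)$.** With $\eta=(1+2\sum_ew_e^2)^{-1}$, take $\lceil2/\eta\rceil$ steps $z\leftarrow\operatorname{prox}_{\eta G}(z-\eta Sz)$.

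Every block in the recursion is a scalar multiple of an original block or its transpose. Every node function comes from an original one by scalings, translations, and the addition of linear and isotropic quadratic terms. Assumptions 1 and 2 therefore suffice to run the algorithm.

For Problem (1) we add a sphere test of the kind studied in [1, 16]. Let $A_j$ be the $j$-th block column and $\Omega_j^D$ the dual norm. Let $\nu_j>0$ be a known upper bound on $\sup_{\|y\|\le1}\Omega_j^D(A_j^\top y)$.

> **Algorithm 2.** Start from $z_0=0$. For $t=1,2,\dots$:
> 1. Obtain $z_t$ by calling Stage$(1)$ from $z_{t-1}$.
> 2. Compute $\bar z=(\bar x,\bar y)=\nabla G^*(-Sz_t)$ and $\varrho_t=\|S(\bar z-z_t)\|$.
> 3. Delete every feature block with $\Omega_j^D(A_j^\top\bar y)+\nu_j\varrho_t<\lambda$, and fix its coefficients at zero.

For general $g_j$, omit steps 2 and 3.

## 4 Theoretical Analysis

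A branch of the recursion contains at most $L^2$ rounds. Each round at most doubles the number of nodes and multiplies the sum of the weights by at most $4/\rho$. By (5), the original system has at most $2N$ nonisolated nodes and total weight at most $N$. Hence every system that occurs satisfies

$$|V|\le N^2,\qquad 2^\Lambda\ge\max\Big\{4K,\ 16\rho^{-1/2}\sum_ew_e\Big\}.\tag{7}$$

### 4.1 Useful Lemmas

**Lemma 1.** The map $J$ is an isometry, and the split system has solution $Jz^*$. Each edge $ab$ has at most four copies, whose squared weights sum to at most $2w_{ab}^2$. For $m\ge1$, the squared weights of the edges leaving $C_m$ sum to at most $5\mathcal E(\psi_m)$.

*Proof.* We have $\|v_a\|=1$, $M_{ba}=M_{ab}^\top$ and $M_{ab}v_b=v_a$. Thus $J$ is an isometry, $S'$ is skew-symmetric, and $S'J=JS$. Each $G'_{(a,s)}$ is 1-strongly convex, and $J\partial G(z)\subseteq\partial G'(Jz)$. Therefore $Jz^*$ is the solution. The second claim follows from $\|M_{ab}\|_F^2\le2$.

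For the last claim, fix $m$ and an edge $ab$, and put $\chi=\frac\pi2(\psi_m(a)-\psi_m(b))$. Consider the sum of $M_{ab}(s,t)^2$ over the copies leaving $C_m$.

- If both values of $\psi_m$ lie in $(0,1)$, these are the off-diagonal entries of a rotation, and the sum is $2\sin^2\chi$.
- If $\psi_m(a)>0=\psi_m(b)$, the sum is $\sin^2\alpha_a=\sin^2\chi$.
- If $\psi_m(a)=1$ and $\psi_m(b)>0$, the sum is $\cos^2\alpha_b=\sin^2\chi$.
- If both values vanish, the sum is zero.

Up to symmetry these are all the cases, and $2(\pi/2)^2<5$. ∎

**Remark 1.** Splitting turns a function of small energy into a small cut, with no approximation error. The quadratic partition of unity is borrowed from IMS localization [15].

**Lemma 2.** Suppose that, for every $m\ge1$, the squared weights of the edges leaving $C_m$ sum to at most $\sigma^2$, and that $\theta=\sigma^2/\rho^2\le1/100$. Let $u$ solve the sampled system, and let $\hat z$ solve the decoupled system for $u$. Then

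$$\|\hat z-z^*\|_{L^2}\le\tfrac18\|z^*\|,\qquad\|u\|_{L^2}\le2\|z^*\|.$$

*Proof.* Subscripts in this proof denote parts. We have $B_{mm}=0$, and $\|B_{\cdot m}\|=\|B_{m\cdot}\|\le\sigma$ for $m\ge1$. On a retained part, $u_m/\sqrt{\omega_m}$ solves the decoupled equation. Hence $u=D^{1/2}\hat z$ and

$$0\in\partial G(\hat z)+S^{\rm in}\hat z+BD\hat z.\tag{8}$$

Put $d=\hat z-z^*$ and $\xi=B(D-I)z^*$. Comparing (8) with (3) on each part gives

$$\|d_m\|^2\le-\langle d_m,(BDd)_m+\xi_m\rangle.$$

Multiply by $\omega_m$ and sum. Since $\langle Dd,BDd\rangle=0$, we obtain $\|D^{1/2}d\|\le\|D^{1/2}\xi\|$. The vector $\xi_m$ is independent of $\omega_m$, and the variables $\omega_k-1$ are independent and centered. Therefore

$$\mathbb E\|D^{1/2}d\|^2\le\sum_{k\ge1}(\rho^{-1}-1)\|B_{\cdot k}z_k^*\|^2\le\theta\|z^*\|^2.\tag{9}$$

Since $\mathbb E\|D^{1/2}z^*\|^2=\|z^*\|^2$, the bound on $u$ follows.

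It remains to control the parts that were not retained. Fix $m\ge1$ and all $\omega_k$ with $k\ne m$. Let $z^+$ and $z^-$ solve (8) with $\omega_m=1/\rho$ and $\omega_m=0$, respectively. Let $D_-$ be the latter value of $D$, and put $\zeta=z^+-z^-$. For every $k$,

$$\|\zeta_k\|^2\le-\langle\zeta_k,(BD_-\zeta)_k+\rho^{-1}B_{km}z_m^+\rangle.$$

Summing with the weights of $D_-$ gives $\|D_-^{1/2}\zeta\|\le\rho^{-3/2}\sigma\|z_m^+\|$. The inequality for $k=m$ then gives

$$\|\zeta_m\|\le\sigma\rho^{-1/2}\|D_-^{1/2}\zeta\|\le\theta\|z_m^+\|.$$

For either value of $\omega_m$, it follows that

$$\|d_m\|\le(1+\theta)\|z_m^+-z_m^*\|+\theta\|z_m^*\|.$$

Also, $\mathbb E\|z_m^+-z_m^*\|^2=\mathbb E[\omega_m\|d_m\|^2]$. Both statements hold for $m=0$ with $z_0^+=\hat z_0$. Minkowski's inequality and (9) now give

$$\|d\|_{L^2}\le\big((1+\theta)\sqrt\theta+\theta\big)\|z^*\|\le\tfrac18\|z^*\|.\qquad∎$$

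**Remark 2.** The last step is a leave-one-out stability argument in the sense of [12]. It uses no matrix concentration, so the block dimensions do not enter.

Call an edge *far* if its resistance in the current graph is at least $K^{11}$. The potentials of far edges may overlap arbitrarily. The next lemma replaces them by a few families.

**Lemma 3.** For a weighted graph with at most $N^2$ nodes, one can draw $L$ families, all of whose members have energy at most $K^{-5}$, with the following property. For each far edge, with probability at least $1-1/(3K)$, some member of some family equals $1$ at one endpoint and $0$ at the other.

*Proof.* Put $\delta=K^{-2}$ and $\beta=6\ln N$.

*Step 1: a random tree of cells.* Start with the cell $V$. While a leaf cell $U$ contains both endpoints of a far edge, take a potential $\phi$ of that edge. Replacing $\phi$ by $1-\phi$ if necessary, assume that at most half of $U$ has $\phi>1/2$. Draw an exponential variable $X$ of rate $\beta$, set $\tau=\max(1/2,1-X)$, and divide $U$ into

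$$U^+=U\cap\{\phi>\tau\},\qquad U^-=U\cap\{\phi\le\tau\}.$$

Both cells are nonempty almost surely, so there are fewer than $|V|$ divisions. Moreover, $|U^+|\le|U|/2$.

Say that $a\in U$ is *hit* if $|\phi(a)-\tau|<\delta$. For $s=1-\phi(a)$, the exponential law gives

$$\Pr(|X-s|<\delta)\le3\beta\delta\Pr(X>s),\qquad\Pr(X\ge1/2)=N^{-3}.$$

If $s<X<1/2$, then $a\in U^+$. Conditionally on the past, we therefore have

$$\Pr(a\text{ is hit})\le3\beta\delta\Pr(a\in U^+)+2N^{-3}.$$

A node enters a cell $U^+$ at most $\log_2|V|$ times. Summing over divisions, the probability that it is ever hit is at most $3\beta\delta\log_2|V|+2/N\le1/(6K)$.

*Step 2: functions with disjoint supports.* To the two sides of each division, associate the functions

$$\min\{1,(\phi-\tau)_+/\delta\},\qquad\min\{1,(\tau-\phi)_+/\delta\},$$

defined on all of $V$. Let $\mathcal U$ be any set of at least two leaves. Call a division *branching* if both of its sides contain leaves of $\mathcal U$. There are exactly $|\mathcal U|-1$ such divisions. For $U\in\mathcal U$, let $\psi_U$ be the minimum, over the branching divisions above $U$, of the function associated with the side containing $U$.

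Two leaves lie on opposite sides of their last common division. Hence the $\psi_U$ have disjoint supports, and $\psi_U$ vanishes on every other leaf of $\mathcal U$. Also, $\psi_U(a)=1$ if $a\in U$ was never hit.

For an edge $ab$, at most two of the $\psi_U$ are nonzero at $a$ or $b$. Each of them changes across the edge by at most $\delta^{-1}\max_\phi|\phi(a)-\phi(b)|$, where $\phi$ ranges over the branching divisions. Consequently,

$$\sum_{U\in\mathcal U}\mathcal E(\psi_U)\le2\delta^{-2}\sum_{\phi}\mathcal E(\phi)\le2|\mathcal U|K^{-7}.\tag{10}$$

*Step 3: peeling.* Begin with all leaves in $\mathcal U$. Output the functions $\psi_U$ of energy at most $K^{-5}$ as one family, and remove their leaves from $\mathcal U$. By (10), at most a $1/K$ fraction remains. Repeat, recomputing the functions for the smaller set $\mathcal U$, until at most one leaf remains. By (6) this yields at most $L$ families, and we add empty ones if necessary.

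The endpoints of a far edge lie in different leaves. Consider the first time one of these leaves is removed. Its function vanishes at the other endpoint, and equals $1$ at its own endpoint unless that endpoint was hit. Step 1 completes the proof. ∎

**Remark 3.** Exponential thresholds come from low-diameter decompositions [13]. The count in (10) is analogous to the bound on weakly connected edges in [14].

### 4.2 Convergence Results

**Theorem 1.** Every call in Algorithm 1 halves its system. Algorithm 2 deletes only blocks with $x_j^*=0$ and satisfies

$$\mathbb E\|z_t-z^*\|^2\le4^{-t}\|z^*\|^2.$$

*Proof.* We use induction from the bottom of the recursion.

In Stage$(L+1)$, we have $\|S\|^2\le2\sum_ew_e^2$. Each step therefore contracts by

$$\frac{\sqrt{1+\eta^2\|S\|^2}}{1+\eta}\le(1+\eta)^{-1/2},$$

and $\lceil2/\eta\rceil$ steps halve the error.

For a round, Lemma 1 allows us to work in the translated split system, because $J$ is an isometry and $\|J^\top\|\le1$. Lemma 2 applies with $\sigma^2=5K^{-3}$ and $\theta=45/K$. By induction, $\|\tilde u-u\|_{L^2}\le2^{1-\Lambda}\|z^*\|$. Let $\tilde z$ solve the decoupled system for $\tilde u$. By (4), (7) and $\|B\|\le\sum_ew_e$,

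$$\|\tilde z-\hat z\|_{L^2}\le\|B\|\rho^{-1/2}\|\tilde u-u\|_{L^2}\le\tfrac18\|z^*\|.$$

Thus $\|\tilde z-z^*\|_{L^2}\le\frac14\|z^*\|$. The last three calls add an error of at most $\frac18\cdot\frac54\|z^*\|$, so the total is less than $\frac12\|z^*\|$.

For a stage, the solution $z^+$ of the scaled system at $z$ satisfies $(K-1)(z-z^+)\in\partial G(z^+)+Sz^+$. Strong monotonicity gives $\|z^+-z^*\|\le(1-1/K)\|z-z^*\|$. The $\Lambda$ calls approximate $z^+$ with $L^2$ error at most

$$2^{-\Lambda}\|z-z^+\|\le\|z-z^*\|/(2K).$$

Since $(1-1/(2K))^{2K}<1/2$, the stage halves the error.

In Algorithm 2, $S(\bar z-z_t)\in\partial G(\bar z)+S\bar z$. Hence $\|\bar y-y^*\|\le\varrho_t$ by (4). A deleted block therefore has $\Omega_j^D(A_j^\top y^*)<\lambda$, which implies $x_j^*=0$. Deleting it preserves the solution on the other nodes and cannot increase the distance to $z^*$. ∎

### 4.3 Explicit Model Identification

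**Theorem 2.** Define $\Delta_j=(\lambda-\Omega_j^D(A_j^\top y^*))/(2\nu_j)$. Let $\Delta>0$ and $\delta\in(0,1)$. With probability at least $1-\delta$, all blocks with $\Delta_j\ge\Delta$ have been deleted by any iteration $t\ge1$ with

$$t\ge\log_2\frac{2N^2\|z^*\|}{\Delta\sqrt\delta}.$$

*Proof.* The left side of the screening test is at most $\Omega_j^D(A_j^\top y^*)+2\nu_j\varrho_t$, so the test succeeds when $\varrho_t<\Delta_j$. Since $\nabla G^*$ is nonexpansive and $\|S\|\le N$, we have $\varrho_t\le N(N+1)\|z_t-z^*\|$. Theorem 1 and Markov's inequality give

$$\Pr(\varrho_t\ge\Delta)\le4N^44^{-t}\|z^*\|^2/\Delta^2\le\delta.\qquad∎$$

### 4.4 Overall Complexity

**Theorem 3.** For every $e\in E$, one call of Stage$(1)$ makes at most $K^9(1+R_e^{-1/2})$ products with block $e$ in expectation. Consequently, for $\epsilon\le1/2$, Algorithm 2 reaches $\|z-z^*\|_{L^2}\le\epsilon\|z^*\|$ with

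$$e^{O((\ln N)^{3/4})}\,(1+R_e^{-1/2})\log(1/\epsilon)$$

expected products with block $e$. The bound for each iteration also holds with the resistance of the network that survives at that iteration.

*Proof.* Index the calls by their positions in the full recursion tree, treating calls that are not made as having empty graphs. The graph at a position depends only on the random choices along its branch.

Splitting at most doubles the energy of an inherited function, by Lemma 1. Sampling does not increase the expected squared weight of any edge, and decoupling only deletes edges. Hence

$$\text{one round multiplies the expected energy of an inherited function by at most }2.\tag{11}$$

*Removal of far edges.* Consider a far edge at a call of Round$(l,1)$, and any fixed position of Stage$(l+1)$ below that call. A copy of the edge can reach this position only in one of three cases.

1. Lemma 3 provides no separating function. This has probability at most $1/(3K)$.
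2. The first separating function is discarded in its round. By (11) and Markov's inequality, this has probability at most $2^LK^{-5}/K^{-3}\le1/(3K)$.
3. That function is used and its part is retained. This has probability at most $\rho=1/(3K)$.

Indeed, when the function is used, its part contains every copy of one endpoint and no copy of the other. All copies of the edge are then absent from the decoupled system. They are also absent from the sampled system unless the part is retained. A far edge therefore has a surviving copy with probability at most $1/K$.

*Copies of a fixed block.* Let $\phi$ be a potential of $e$ in the original graph. Its inherited version takes the values $0$ and $1$ at the endpoints of every copy of $e$. At a call of Round$(l,1)$, its expected energy is at most

$$2^{L(l-1)}K^{-2l}R_e^{-1}\le K^{1-2l}R_e^{-1}.$$

If its energy is at most $K^{-11}$, all copies of $e$ are far. The probability that this fails is at most

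$$\min\{1,K^{12-2l}R_e^{-1}\}\le K^{6-l}R_e^{-1/2}.$$

Let $4^{Ll}s_l$ be the largest expected number of copies of $e$ at a position of Stage$(l+1)$. A stage creates at most $4^L$ copies of any edge. Hence $s_0=1$ and

$$s_l\le K^{6-l}R_e^{-1/2}+s_{l-1}/K,\qquad\text{so}\qquad K^ls_l\le1+LK^6R_e^{-1/2}.\tag{12}$$

*Counting products.* There are $(2K\Lambda(\Lambda+3)^L)^l$ positions of Stage$(l+1)$, and at most $L$ times as many rounds in stage $l$. Apart from its recursive calls, a round uses each current edge $O(1)$ times. By (6) and (12), the rounds of stage $l$ make

$$O\big(L(KH)^ls_{l-1}\big)=O\big(L^2K^8(1+R_e^{-1/2})\big)$$

expected products with block $e$.

At Stage$(L+1)$, the expected sum of squared weights is at most $2^{L^2}K^{-2L}N^2\le K^{1-L}$. These calls contribute

$$O\big((KH)^L(s_L+K^{1-L})\big)=O\big(LK^7(1+R_e^{-1/2})\big).$$

Summing over the stages proves the first claim, and Theorem 1 gives the second. Screening takes $O(1)$ further products per block. Deleting nodes can only increase resistances, so the same parameters remain valid for the surviving network. ∎

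**Remark 4.** Because isolated nodes are removed, the numbers of proximal steps and block vector operations are at most a constant times the number of products. Drawing the families also takes scalar work, polynomial in the size of the current graph and independent of the block dimensions. Theorem 3 is thus a bound on products, and it does not assert the same running time for scalar blocks. The recursion through successively sparser problems follows the pattern of Laplacian solvers [9].

**Remark 5.** Screening can reduce the bound for blocks that it keeps. Take $p$ batches, $k\le p$ active feature blocks with weights $1$, and one inactive feature block with weights $\sqrt p$. For an active pair, $R_e^{-1/2}=\Theta(\sqrt p)$ before the inactive block is deleted, and $\Theta(\sqrt k)$ afterwards.

## 5 Optimality and Examples

### 5.1 A Lower Bound

Fix $w$ and $\epsilon$. Call finite numbers $(t_e)$ a *valid budget* if some randomized algorithm attains $\|z-z^*\|_{L^2}\le\epsilon\|z^*\|$ on all instances satisfying Assumptions 1 and 2, in all dimensions, with at most $t_e$ expected products with block $e$.

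For one block, the following bound is of the classical type in [17]. Our proof combines Gaussian conditioning, as in [18], with the creation-operator model of Gaussian matrices [19].

**Proposition 1.** There are absolute constants $c,\epsilon_0>0$ with the following property. Suppose $E$ contains $I\times I'$, where $|I|=|I'|=k$, and all weights there are at least $w_0$. If $\sigma=\sqrt k\,w_0/3\ge1$ and $\epsilon\le\epsilon_0\sigma^{-4}$, every valid budget satisfies

$$\sum_{e\in I\times I'}t_e\ge ck^2\sigma\ln(1/\epsilon).$$

*Proof.* On $I\times I'$, let $A_{ij}=\sigma k^{-1/2}W_{ij}$, where the $W_{ij}$ are independent $d\times d$ matrices with independent $\mathcal N(0,1/d)$ entries. Set the other blocks to zero and ignore the other nodes. We let $d\to\infty$ with everything else fixed. With probability tending to one, $\|A_{ij}\|\le w_0$ and $\|A\|\le3\sigma$.

Let $h$ be a unit vector at one row node. Take $g_j=\frac12\|\cdot\|^2$ and $f_i=\frac12\|\cdot+h_i\|^2$. Then $(I+S)z^*=h$ and $\|z^*\|\le1$.

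Let $t$ be the sum in the statement. By Markov's inequality, with probability at least $1/2-o(1)$ the algorithm uses at most $4t$ products on these blocks and has error at most $2\epsilon$. Stop it if it exceeds $4t$ products, and append the $2k^2$ products that compute $Sz$ for its output $z$. There are at most $Q=\lfloor4t\rfloor+2k^2$ queries.

*The answers.* A query uses a directed edge $a\to b$ and the matrix $W_{a\to b}$, which is some $W_{ij}$ or its transpose. By linearity, we may assume that the query vectors $u_s$ on each directed edge are orthonormal.

Let $\xi_s$ be the component of answer $s$ orthogonal to the earlier queries on the reverse edge. Given the past, $\xi_s$ is Gaussian with covariance $I/d$ on that orthogonal complement. Let $v_s$ be its normalized component orthogonal to $h$ and to all earlier queries and answers. Then $\|\xi_s-v_s\|\to0$ in probability. The $v_s$ are orthonormal, and $\langle v_r,u_s\rangle=0$ for $r\ge s$. Symmetry gives

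$$W_{a\to b}u_s=\xi_s+\sum_{r<s,\ r\text{ on }b\to a}\langle\xi_r,u_s\rangle u_r.\tag{13}$$

Enlarge each node space by a copy of $\ell_2$. For each directed edge, choose an isometry $U_{a\to b}$ that sends its queries $u_s$ to $v_s$ and sends their orthogonal complement into the added space at $b$. Choose all ranges mutually orthogonal. Then $C=k^{-1/2}\sum U_{a\to b}$ is an isometry with $C^\top h=0$. Each $z_a$ lies in the span of the queries on every edge leaving $a$. On the event above, $\|z\|\le2$, so (13) gives

$$(A^\top y,Ax)=\sigma(C+C^\top)z+o(1).$$

*A recurrence.* The vectors $C^mh$ are orthonormal. Put $\alpha_m=\langle C^mh,z\rangle$ and $\alpha_{-1}=0$. Since $\|(I+S)z-h\|\le8\sigma\epsilon$, for large $d$ there is an outcome on which

$$\alpha_m-(-1)^m\sigma(\alpha_{m-1}+\alpha_{m+1})=\mathbf 1_{m=0}+\varepsilon_m,\qquad\|(\varepsilon_m)\|_2\le9\sigma\epsilon.$$

The operator on the left is the identity plus a skew-symmetric operator. The exact solution is $(-1)^{m(m+1)/2}\beta^{m+1}/\sigma$, where $\beta\in(0,1)$ satisfies $\beta^{-1}-\beta=1/\sigma$. Since $\beta\ge e^{-1/(2\sigma)}$,

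$$|\alpha_{2r}|\ge e^{-(r+1)/\sigma}/\sigma-9\sigma\epsilon.\tag{14}$$

*Counting walks.* The vector $C^{2r}h$ is $k^{-r}$ times a sum of $k^{2r}$ orthonormal vectors, one for each walk of length $2r$ from the starting row. Because $\langle v_{s'},u_s\rangle=0$ for $s'\ge s$, such a vector has a component in the original space only if its walk is a subsequence of the queries. A walk is determined by its $r$ steps from columns to rows. Therefore

$$|\alpha_{2r}|\le2\binom Qr^{1/2}k^{-r}.$$

Take $r=\lfloor\frac\sigma4\ln(1/\epsilon)\rfloor$. If $Q\le rk^2/e^5$, then $|\alpha_{2r}|\le2e^{-2r}\le15\sqrt\epsilon$. But (14) gives $|\alpha_{2r}|\ge\epsilon^{1/4}/(e\sigma)-9\sigma\epsilon$, a contradiction for small $\epsilon_0$. Thus $4t+2k^2>rk^2/e^5$. Decreasing $\epsilon_0$ so that $r\ge4e^5$ finishes the proof. ∎

### 5.2 Consequences

In this subsection, $\epsilon$ is in the range of Proposition 1, and optimality is up to the factor $N^{o(1)}$.

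**Every network, up to spectral approximation.** Take any network and any edge with $R_e^{-1/2}\ge3$. Raise $w_e$ to $R_e^{-1/2}$. By Definition 2, the new energy satisfies $\mathcal E\le\mathcal E'\le2\mathcal E$, so all row norms, column norms, cuts and resistances change by at most a factor of two. Proposition 1 with $k=1$ now forces

$$t_e=\Omega\big(R_e^{-1/2}\log(1/\epsilon)\big).$$

Thus Theorem 3 is optimal among all budgets that change by at most a constant factor when the energy form does.

**Forests and dense data.** In a forest, $R_e^{-1/2}=w_e$, so the bound is optimal for every block with $w_e\ge3$. For a complete $p\times q$ pattern with common weight $w_0\ge3$, we have $R_e^{-1/2}=\Theta(w_0\sqrt{\min(p,q)})$. Disjoint squares of side $\min(p,q)$ cover at least half of the pattern, so the total budget is optimal.

**Local and global features.** Let $k\ge2$, and arrange $p=k^5$ batches in a line. Each two consecutive batches share a local feature block, with weights $k^{5/2}$. All batches also share $k$ global feature blocks, with weights $1$.

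A cut separating a batch from a global block either cuts the path or cuts all $p$ edges of that block. Its capacity is therefore at least $k^5$. The row, column and minimum-cut bounds in (5) all give a total of order at least $pk^{7/2}$ per halving. So does the entrywise bound of [7], evaluated on the weights.

For a global edge $(i,j)$, let $\phi$ equal $1$ at batch $i$, decrease linearly to zero over $k^2$ path edges in each direction, and vanish on the global blocks. Its energy is

$$O(k^5/k^2+k\cdot k^2)=O(k^3).$$

Hence $R_e^{-1/2}=O(k^{3/2})$ on global edges. By (5), it is $O(k^{5/2})$ on local edges. Theorem 3 gives a total of $pk^{5/2+o(1)}$ per halving. Proposition 1 requires $\Omega(pk^{5/2})$ for the local edges alone. The total is therefore optimal, and it improves on the bounds above by a factor $|E|^{1/6-o(1)}$.

## 6 Conclusion

A batch and a feature block need to be visited together only about $R_{ij}^{-1/2}$ times per halving of the error, up to a subpolynomial factor. This holds for every pattern of data blocks, and the bound improves as screening removes features.

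The result has two limits. First, its overhead is large, so it is an asymptotic guarantee, and we report no experiments. Second, it is not optimal for every individual weight matrix. A single very weak block can be handled in an outer loop however small its resistance is, and the bound of [7] can be better when many entries are nearly zero. We do not determine the optimal budget for each individual weight matrix.
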